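# Generalized Group Testing Without Monotonicity: Lower Bounds for Independent Pools and an Order-Optimal Correlated Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, $d$ of $n$ items are defective, and a pool containing $x$ defectives tests positive with probability $f(x)$. Cheng, Jaggi and Zhou showed that for monotone noisy $f$, a Bernoulli design with item-by-item decoding uses an order-optimal number of tests. We determine how far this result extends without monotonicity, in the regime $d=\lfloor n^\theta\rfloor$ with $0<\theta<1$.

Firstly, their design does not extend. We construct a test function for which $\Theta(d\log n)$ tests are optimal. If learning parity with noise is hard, then no polynomial-time scheme with independent uniformly random pools succeeds for this function, whatever pool sizes it uses.

Secondly, one change of direction in $f$ already causes a polynomial loss. For a unimodal function whose optimum is $\Theta(d^{3/2}\log n)$, item-by-item decoding of any Bernoulli design needs $\Omega(d^2\log n)$ tests. For $\theta<1/2$, statistical-query decoders with polynomially many queries need sample size $\Omega(d^2)$.

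Thirdly, correlated pools remove both obstacles. Let $C(f)$ be the largest mutual information of a single Bernoulli test. For every $f$ with $C(f)\ge n^{-O(1)}$, monotone or not and noisy or not, we give a non-adaptive scheme with $O(d\log n/C(f))$ tests and polynomial-time decoding. No non-adaptive scheme improves on this by more than a constant factor.

## I. Introduction

Group testing [1], [2] seeks to identify a few defective items by testing pools of items. Cheng, Jaggi and Zhou [3] unified many versions of the problem by letting the probability of a positive outcome be any increasing function $f$ of the number of defectives in the pool. Their scheme places each item in each pool independently, and classifies each item from its own column of the test matrix and the outcomes. They proved it order-optimal for every noisy increasing $f$, and within a factor $d^{1+o(1)}$ of optimal for near-noiseless $f$.

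Their converse does not use monotonicity, but their scheme does. Non-monotone responses occur naturally. An immunoassay can lose its signal at high concentrations, and a collision channel delivers a packet only if exactly one user transmits. We ask whether efficient order-optimal recovery is still possible for such functions, and whether Bernoulli designs can achieve it.

General response models have been analysed with exhaustive decoders by Malyutov [4] and by Scarlett and Cevher [5]. These decoders take superpolynomial time when $d$ grows. Item-by-item decoders [6], [7] and linear estimators [8] are fast, but rely on correlation between a single item and the outcome. Spatial coupling gives efficient schemes for classical group testing [9], its noisy version [10], constant thresholds [11] and quantitative tests [12]. It also handles general output channels when the measurement matrix may be Gaussian [13]. Noisy parity is believed to be hard to learn from uniform examples [15], but can be learned from correlated non-adaptive queries [16]. We know of no earlier polynomial-time scheme that is order-optimal for general $f$.

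### A. Our contributions

Throughout, $d=\lfloor n^\theta\rfloor$ for a fixed $\theta\in(0,1)$.

- **A lower bound for independent pools.** Under the learning parity with noise (LPN) assumption, one explicit test function defeats every polynomial-time scheme with independent uniformly random pools (Theorem 2). Parity itself is not such a function, because pools of size about $n/d$ make it easy. The example has to be hard at every pool size.
- **Unconditional lower bounds.** For each fixed $r\ge2$ we give a function with $r$ monotone pieces on which item-by-item decoding of Bernoulli designs loses a factor $\Omega(d^{r-3/2})$. For $\theta<1/2$, a similar bound holds for statistical-query decoders (Theorem 3).
- **A matching construction.** For every $f$ with $C(f)\ge n^{-O(1)}$, a design with correlated pools attains the optimal order of non-adaptive tests. It is decoded in time linear in the size of the test matrix (Theorem 1 and Corollary 1). In this regime, this also determines the order for the near-noiseless monotone functions left open in [3].

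Section II states the model, Section III the scheme and Section IV the results. Section V gives the intuition. The proofs are in Sections VI–VIII and the Appendices.

## II. Problem Formulation

The defective set $\mathcal D\subset[n]$ has known size $d$. The test function $f:\{0,\dots,d\}\to[0,1]$ is known, may depend on $d$, and is otherwise arbitrary. A pool with $x$ defectives gives an outcome with law $W_x=\mathrm{Bern}(f(x))$, independently across tests. All $T$ pools are chosen in advance. Our lower bounds take $\mathcal D$ uniformly random, and our upper bound holds for each fixed $\mathcal D$.

For a law $P$ on $\{0,\dots,d\}$, let $I(P)=I(Z;Y)$, where $Z\sim P$ and $Y\sim W_Z$. Define
$$C=C(f):=\max_{q\in[0,1]}I(\mathrm{Bin}(d,q)).$$

Our lower bounds concern the following classes.

- An *independent-pool scheme* first chooses the pool sizes, possibly at random. It then draws the pools independently and uniformly among sets of those sizes. All Bernoulli designs are of this form, including those that mix several inclusion probabilities.
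- An *item-by-item decoder* classifies item $i$ by a function of column $i$ and the outcome vector. Both decoding rules of [3] are of this form.
- A *statistical-query decoder with sample size $T$* [18] adaptively chooses a number $q$ and a $[0,1]$-valued function of a pool and its outcome. Let $p$ be the mean of this function for a Bernoulli($q$) pool. The decoder receives an arbitrary number within $\max\{1/T,\sqrt{p(1-p)/T}\}$ of $p$.

In LPN of dimension $\kappa$, each sample is $(a,\langle a,s\rangle\oplus e)$, where $a$ is uniform in $\mathbb F_2^\kappa$ and $e\sim\mathrm{Bern}(1/8)$. The *LPN assumption* [15] is that no randomized polynomial-time algorithm recovers a uniform secret $s$ with non-negligible probability.

**Conventions.** Logarithms are natural unless marked, and $n$ is large. *Negligible* means $n^{-\omega(1)}$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ also hides powers of $\log n$ and constants depending on the fixed parameters.

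We write $\rho(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The Hellinger distance $\rho$ is a metric, $\rho^2$ is convex, and $\rho^2\le\mathrm{KL}$. We use two further standard facts.

**Fact 1.** If $P\le cQ$ pointwise, then $I(P)\le cI(Q)$. This follows from $I(P)=\min_R\sum_xP(x)\mathrm{KL}(W_x\|R)$.

**Fact 2.** Let $0<p<1$. Every atom of $\mathrm{Bin}(s,p)$ is $\lesssim(sp(1-p))^{-1/2}$. If $sp$ is an integer, the atom at $sp$ is at least $(8sp(1-p))^{-1/2}$.

## III. Test Design and Decoding

**Choice of $q$.** Complementing every pool replaces $f(x)$ by $f(d-x)$, so we may assume that $C$ is attained at some $q\le1/2$. For $q<1/d$ we have $\mathrm{Bin}(d,q)\le4\,\mathrm{Bin}(d,1/d)$ pointwise. By Fact 1 we can therefore fix $q$ with
$$1/d\le q\le1/2,\qquad I_q:=I(\mathrm{Bin}(d,q))\ge C/8.$$
A grid search finds such a $q$, since rounding up to a multiple of $1/(2d^2)$ loses at most a factor $2$ in Fact 1.

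**Parameters.** Set
$$L=2\lceil3\log_2d\rceil,\qquad k=\lfloor d/L\rfloor,\qquad\lambda=-\log(1-q),\qquad\eta=(\log n)^{-6}.$$
For an integer *level* $\ell$, let $a_\ell=0$ if $\ell\le0$, and $a_\ell=\min\{\lambda,2^{\ell-1}\eta/k\}$ otherwise. Then $a_1=\eta/k<\lambda$, and $a_\ell=\lambda$ for $\ell>L/2$. Put
$$\alpha_\ell=1-e^{-a_\ell},\qquad\beta_\ell=1-e^{-(\lambda-a_\ell)}.$$
Both are at most $1/2$, and $(1-\alpha_\ell)(1-\beta_\ell)=1-q$. For $\ell\ge1$ put
$$m_\ell=\alpha_\ell(1-\beta_\ell)\frac d{2L}\ge\frac\eta8,\qquad\delta_\ell=\frac{d^{-1/10}}{\sqrt{m_\ell}}.$$
For a target error $\varepsilon$, a large absolute constant $c_0$, and $b=1,\dots,3L-1$, let
$$N=\left\lceil\frac{c_0k\log(n/\varepsilon)}{I_q}\right\rceil,\qquad R_b=\left\lceil d^{1/10}\sqrt{q/\alpha_b}\right\rceil,\qquad M_b=\lceil N/R_b\rceil.$$

**Test design.** Assign each item independently and uniformly to one of $2L$ *blocks*. In *profile* $b$, the items of block $j$ have level $b-j+1$. Profile $b$ consists of $R_b$ independent *batches*, each built as follows.

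1. Draw one *base* $B$, containing each item of level $\ell$ independently with probability $\beta_\ell$.
2. Perform $M_b$ *scoring tests* on pools $B\cup F$. The set $F$ is drawn afresh for each test, and contains each item of level $\ell$ independently with probability $\alpha_\ell$.
3. Perform groups of $M_b'=\lceil M_b/L\rceil$ *calibration tests* with the same base. Group $0$ is drawn like the scoring tests. For each block $j$ whose level $\ell$ lies in $[1,L]$, there is a group $j$, in which $\alpha_\ell$ is replaced by $(1+\delta_\ell)\alpha_\ell$ on block $j$ only.

Each scoring pool, taken alone, is a Bernoulli($q$) pool as in [3]. Pools in the same batch are correlated through their base.

**Decoding rule.** Process the blocks in the order $j=1,\dots,2L$. At step $j$, the *signature* of test $t$ is $V_t=(K_t,Y_t)$. Here $Y_t$ is the outcome, and $K_t$ counts the items of the pool that were declared defective in earlier blocks.

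The *relevant* batches are those of profiles $j,\dots,j+L-1$, in which block $j$ has level $\ell=1,\dots,L$ respectively. In a relevant batch, let $N_0(v)$ and $N_j(v)$ count the tests with signature $v$ in groups $0$ and $j$. Writing $\mathrm{clip}$ for projection onto $[-1,1]$, define
$$\hat u(v)=\mathrm{clip}\frac{N_j(v)-N_0(v)}{\max\{N_0(v),1\}},\qquad\hat g(v)=\frac{(1-\alpha_\ell)\hat u(v)}{\delta_\ell m_\ell},\qquad w(v)=\mathrm{clip}\,\hat g(v).$$
The score of an item $i$ in block $j$ is
$$S_i=\sum_{\substack{\text{relevant batches}\\\text{with }i\notin B}}\ \sum_{\text{scoring tests }t}\Big[(F_{ti}-\alpha_\ell)\,w(V_t)-\tfrac12\alpha_\ell\,w(V_t)^2\Big],\tag{1}$$
where $F_{ti}$ indicates that $i\in F$ in test $t$. Declare $i$ defective if $S_i\ge\tau:=2\log(4n/\varepsilon)$.

## IV. Main Results

### A. Achievability/Upper bound

**Theorem 1.** Fix $\theta\in(0,1)$ and $A>0$, and let $n$ be sufficiently large. For every $f$ with $C(f)\ge n^{-A}$ and every $\varepsilon\in[n^{-A},1)$, the scheme of Section III has the following properties.

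a) Its error probability is at most $\varepsilon$.

b) It uses $T\le c_1\,d\log(n/\varepsilon)/C(f)$ tests, where $c_1$ is an absolute constant.

c) Decoding takes $O(nT)$ arithmetic operations.

### B. Converse/Lower bounds

Define
$$f_\oplus(x)=\frac12+\frac{(-1)^x}4\left(\sin\frac{\pi x}d\right)^{\lfloor\sqrt d\rfloor}.$$

**Theorem 2.** Fix $\theta\in(0,1)$. Then $C(f_\oplus)=\Theta(1)$. Suppose that a polynomial-time independent-pool scheme recovers $\mathcal D$ under $f_\oplus$ with probability $p_n$. Then LPN of dimension $\lfloor d^{1/5}\rfloor$ can be solved in polynomial time with probability at least $p_n-n^{-\omega(1)}$. In particular, $p_n$ is negligible under the LPN assumption.

For fixed $r\ge2$ and $x_0=\lfloor d/2\rfloor$, define
$$f_r(x)=\frac12+2^{-r}(-1)^{x-x_0}\binom{r-2}{x-x_0},$$
where the binomial coefficient is zero outside its usual range. This function has $r$ monotone pieces. In particular, $f_2(x)=\frac12+\frac14\mathbf 1\{x=x_0\}$ is unimodal.

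**Theorem 3.** Fix $r\ge2$ and $\theta\in(0,1)$. Then $C(f_r)=\Theta(d^{-1/2})$, and the following hold under $f_r$.

a) For every $q$, item-by-item decoding of the Bernoulli($q$) design with error at most $1/2$ requires $T=\Omega(d^r\log n)$.

b) If $\theta<1/2$ and $T=o(d^r)$, then every statistical-query decoder with sample size $T$ and polynomially many queries has negligible success probability, for some valid choice of answers.

### C. Comparison between upper and lower bounds

**Corollary 1.** Assume the hypotheses of Theorem 1, with $\varepsilon\le1/2$. The least number of non-adaptive tests, with unrestricted decoding, is $\Theta(d\log n/C(f))$. The constants depend only on $\theta$ and $A$.

The proof is in Appendix E. Its lower bound holds for all $f$, so the hypothesis on $C(f)$ excludes only functions that need superpolynomially many tests. For our examples, the results are as follows.

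| Test function | Optimum, attained by Theorem 1 | Bernoulli designs |
|---|---|---|
| $f_2$ | $\Theta(d^{3/2}\log n)$ | $\Omega(d^2\log n)$, item by item |
| $f_r$ | $\Theta(d^{3/2}\log n)$ | $\Omega(d^r\log n)$, item by item |
| $f_\oplus$ | $\Theta(d\log n)$ | no polynomial-time scheme, under LPN |

**Remark 1.** We have not optimized $c_1$. Theorems 2 and 3 do not cover constant-column designs. We also do not address Conjecture 1 of [3], which concerns the particular scheme of that paper.

## V. Intuition and Proof Sketches

**A. Achievability/Theorem 1.** For non-monotone $f$, the fluctuation in the other defectives' count can average away the effect of one item. The information in a test is then visible only when few of its defectives are both unknown and varying. How few depends on $f$, and the information may be spread over many scales.

Spatial coupling [9]–[12] normally limits this number by confining each pool to a few blocks. We cannot do that, because $f$ may be constant unless the pool contains about half of all defectives. Instead, we freeze most of the pool in a base. Writing an input as the OR of two independent inputs is the rate-splitting device of Grant, Rimoldi, Urbanke and Whiting [14].

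As decoding advances, each test passes through successively finer scales and serves a different block at each. A chain rule shows that together the blocks collect a constant fraction of $C$ per test.

The decoder does not know how many defectives a base contains, so it does not even know the sign of an item's effect. The calibration tests measure this effect as a derivative in the inclusion probability. This is Russo's formula, which Arpe and Mossel [17] used for learning juntas.

**B. Lower bounds/Theorems 2 and 3.** The envelope in $f_\oplus$ makes very small and very large pools useless. It varies so slowly that it can be simulated exactly from parity samples, without knowing the number of defectives in the pool. The function $f_r$ is a finite difference of a point mass, so binomial smoothing almost annihilates it.

## VI. Proof of Theorem 1

### A. Number of tests and decoding time

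We have $R_b=\tilde O(d^{3/5})$ and $N\ge k$. Hence $N\le R_bM_b\le2N$ and $M_b/L\to\infty$. Each batch has at most $3M_b$ tests, so $T\le18LN$. This proves part b).

The counts $K_t$ are updated once per block, and each score uses one column of the test matrix. This proves part c).

### B. Probability of error

Except with negligible probability, each block has $d/(2L)\pm\sqrt d\log n$ defectives, and hence at most $k$. Fix such an assignment.

It suffices to analyse each step with the signatures computed from the true defectives of the earlier blocks. If no step errs with these signatures, then by induction the actual decoder makes no error.

Fix a block $j$ and a defective $i$ in it. Let
$$\psi(x)=\begin{cases}x^2/2,&|x|\le1,\\|x|-1/2,&|x|>1.\end{cases}$$
Consider a relevant batch of profile $b$, in which block $j$ has level $\ell$, and write $\alpha=\alpha_\ell$. Conditionally on its base $B$, let $Z$ and $V$ be the defective count and the signature of a scoring test. Let $I_B$ be the mutual information between $Z$ and the outcome under this conditional law. Define
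$$g(v)=\frac{\Pr(F_{i'}=1\mid V=v)}{\alpha}-1,\qquad G(B)=\mathbf 1\{i\notin B\}\,\alpha\,\mathbb E\psi(g(V)),$$
where $i'$ is any defective of block $j$ outside $B$. By symmetry, the choice of $i'$ does not matter.

Call $B$ *typical* if it satisfies two conditions:

- it contains at most $qd\log^2n$ defectives;
- each block, of level $\ell'$ say, has $(1-\beta_{\ell'})d/(2L)\pm2\sqrt d\log n$ defectives outside $B$.

The second condition leaves at least $k/5$ defectives of each block outside $B$. By Chernoff bounds, a base is atypical with negligible probability.

The next three propositions are proved in Appendices A–D.

**Proposition 1.** Let $B_\ell$ be a random base of profile $j+\ell-1$. There is an absolute constant $c>0$ with
$$\sum_{\ell=1}^L\mathbb E\,G(B_\ell)\ge cC/k.$$

**Proposition 2.** Except with negligible probability, all relevant bases are typical, and the sums over relevant batches satisfy
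$$\sum M_bG(B)\ge\frac{cNC}{2k},\qquad\sum M_bI_B\le4LNC.$$

**Proposition 3.** Fix a typical relevant base. Except with negligible probability over the calibration tests,
$$\mathrm{err}(B):=\alpha\,\mathbb E_V\big(\hat g(V)-g(V)\big)^2=\tilde O\left(\frac{d^{-1/5}I_B}k+\frac{d^{1/5}\sqrt{d\alpha_b}}{kM_b}\right).$$

Condition on bases and calibration tests for which these bounds hold for all $i$ and $j$. Since $NC/k=\tilde O(1)$ and $R_b\sqrt{d\alpha_b}\lesssim d^{3/5}$,
$$\sum M_b\,\mathrm{err}(B)=\tilde O(d^{-1/5})=o(1).\tag{2}$$
The summands of (1) are now independent. Write a summand as $U=(F_i-\alpha)w-\alpha w^2/2$, and note that $|U|\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

*1) False alarm.* If $i$ is not defective, then $F_i$ is independent of $w$. Therefore
$$\mathbb Ee^{U/2}\le\mathbb E\exp\big(\alpha(e^{w/2}-1-w/2)-\alpha w^2/4\big)\le1.$$
Hence $\Pr(S_i\ge\tau)\le e^{-\tau/2}=\varepsilon/(4n)$.

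*2) Missed detection.* Let $i$ be a defective outside $B$, and put $\hat G=\alpha\mathbb E\psi(\hat g)$. Since $w=\mathrm{clip}\,\hat g$,
$$w\hat g-w^2/2=\psi(\hat g),\qquad w^2\le|w\hat g|\le2\psi(\hat g),\qquad|w(g-\hat g)|\le w^2/4+(g-\hat g)^2.$$
Also, $|U|\le|w|$ when $F_i=1$, and $|U|\le\frac32\alpha|w|$ when $F_i=0$. It follows that
$$\mathbb EU=\alpha\mathbb E[wg-w^2/2]\ge\hat G/2-\mathrm{err},$$
$$\mathbb EU^2\le\alpha\mathbb E\big[\tfrac{17}8w^2+|wg|\big]\le7\hat G+\mathrm{err}.$$

Convexity and $\psi(2x)\le4\psi(x)$ give $\psi(x+y)\le2\psi(x)+y^2$. Thus $G\le2\hat G+\mathrm{err}$. Combining these bounds,
$$\mathbb Ee^{-U/28}\le\exp(-G/224+\mathrm{err}).$$
By Proposition 2 and (2), if $c_0$ is large enough,
$$\Pr(S_i<\tau)\le\exp\Big(\frac\tau{28}-\frac{c\,c_0}{448}\log\frac n\varepsilon+o(1)\Big)\le\frac\varepsilon{4n}.$$

A union bound gives total error at most $\varepsilon/4+n^{-\omega(1)}\le\varepsilon$. This proves part a). ∎

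## VII. Proof of Theorem 2

Let $m=\lfloor\sqrt d\rfloor$ and $\phi(x)=\sin^m(\pi x/d)$. For $Z\sim\mathrm{Bin}(d,1/2)$, we have $\phi(Z)\to1$ in probability, so $\mathrm{Var}f_\oplus(Z)\to1/16$. Pinsker's inequality gives $I(Z;Y)\ge2\,\mathrm{Var}f_\oplus(Z)$. Hence $C(f_\oplus)=\Theta(1)$.

Write outcomes as signs. We must simulate a sign with mean $\frac12(-1)^Z\phi(Z)$ for a pool with $Z$ defectives.

**Embedding the secret.** Let $\kappa=\lfloor d^{1/5}\rfloor$. Choose uniformly at random disjoint sets $\Gamma_l^0,\Gamma_l^1$ of size $\kappa$, for $l\in[\kappa]$, and a further disjoint set $\Gamma$ of size $d-\kappa^2$. To a secret $s$ associate
$$\mathcal D_s=\Gamma\cup\bigcup_l\Gamma_l^{s_l}.$$
This is a uniform $d$-set, and $s$ can be read off from it.

For a pool $X$, let $x_l^0=|X\cap\Gamma_l^0|$ and $x_l^1=|X\cap\Gamma_l^1|$. The following quantities can be computed without $s$:
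$$\mathrm{par}(X)=(x_l^0+x_l^1\bmod2)_{l\in[\kappa]},\qquad y_l=\frac{x_l^0-x_l^1}2,$$
$$z^0=|X\cap\Gamma|+\sum_lx_l^0,\qquad\bar z=z^0-\sum_ly_l.$$
The count $Z=|X\cap\mathcal D_s|$ satisfies
$$Z=\bar z+\sum_l(-1)^{s_l}y_l,\qquad(-1)^Z=(-1)^{z^0+\langle s,\mathrm{par}(X)\rangle}.\tag{3}$$

**Expanding the envelope.** Let $\omega$ be $\pi/d$ times a sum of $m$ independent uniform signs. Then $|\omega|\le\pi/\sqrt d$ and $\phi(x)=\mathbb Ee^{\mathrm i\omega(x-d/2)}$. Identify subsets of $[\kappa]$ with vectors in $\mathbb F_2^\kappa$. By (3),
$$\phi(Z)=\sum_{S\subseteq[\kappa]}c_S(X)(-1)^{\langle s,S\rangle},\tag{4}$$
where
$$c_S(X)=\mathrm{Re}\,\mathbb E\Big[e^{\mathrm i\omega(\bar z-d/2)}\prod_{l\in S}\mathrm i\sin(\omega y_l)\prod_{l\notin S}\cos(\omega y_l)\Big].$$
Each coefficient is a sum of $m+1$ terms, so it can be computed to exponential precision in polynomial time.

Since $|y_l|\le\kappa/2$, we have $|c_S(X)|\le\zeta^{|S|}$ with $\zeta=2\kappa/\sqrt d$. Define the product law $Q(S)=\zeta^{|S|}/(1+\zeta)^\kappa$. Because $\kappa\zeta\to0$,
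$$|c_S(X)|\le\tfrac32Q(S).$$

**Simulating one test.** Suppose first that the requested size $\chi$ has $p=\chi/n\in[1/8,7/8]$.

1. Take an LPN sample $(a,y)$, and independently draw $S\sim Q$.
2. Draw a Bernoulli($p$) pool $X$ conditioned on $\mathrm{par}(X)=a\oplus S$. This conditioning is done separately on each set $\Gamma_l^0\cup\Gamma_l^1$.
3. Output $(-1)^{y+z^0}$ times a fresh random sign with mean $\frac23c_S(X)/Q(S)$.

The vector $a\oplus S$ is uniform and independent of $S$, so $X$ is independent of $S$. By (3) and (4), the mean of the output given $X$ is
$$\sum_SQ(S)\cdot\frac34(-1)^{z^0+\langle s,\mathrm{par}(X)\oplus S\rangle}\cdot\frac{2c_S(X)}{3Q(S)}=\frac12(-1)^Z\phi(Z),$$
as required.

For a Bernoulli($p$) pool, the bits of $\mathrm{par}(X)$ are independent with bias at most $(3/4)^{2\kappa}$. So the simulated pool has density $1+n^{-\omega(1)}$ with respect to a Bernoulli($p$) pool.

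Repeat the procedure until $|X|=\chi$. Each attempt succeeds with probability at least $(1-o(1))/(n+1)$, so $n^2$ attempts suffice except with negligible probability. The accepted pool and outcome are within negligible total variation distance of a true test of size $\chi$.

Suppose instead that $\chi/n\notin[1/8,7/8]$. A uniform pool of size $\chi$ then has $Z\notin[d/4,3d/4]$ except with negligible probability, and in that case $\phi(Z)\le2^{-m/2}$. We output a uniform pool and a fair sign.

The scheme uses polynomially many tests, so the whole simulated transcript is within negligible distance of a true one. The decoder therefore returns $\mathcal D_s$, and so reveals $s$, with probability at least $p_n-n^{-\omega(1)}$. Since $n=\kappa^{O(1)}$, the reduction runs in polynomial time. ∎

## VIII. Proof of Theorem 3

Constants in this section may depend on $r$ and $\theta$. The values of $f_r$ lie in $[1/4,3/4]$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
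$$2\,\mathrm{Var}f_r(Z)\le I(Z;Y)\le\tfrac{16}3\mathrm{Var}f_r(Z).$$
For $Z\sim\mathrm{Bin}(d,q)$, this variance is at most $\Pr(x_0\le Z\le x_0+r-2)=O(d^{-1/2})$. It has that order at $q=1/2$. Hence $C(f_r)=\Theta(d^{-1/2})$.

Let $Z'$ count the members of a Bernoulli($q$) pool among $s\le d/8$ specified defectives. We claim that, uniformly in $q$,
$$\mathrm{Var}\,\mathbb E[f_r(Z)\mid Z']=O(sd^{-r}).\tag{5}$$
Each increment of $z\mapsto\mathbb E[f_r(Z)\mid Z'=z]$ is $\pm2^{-r}$ times an $(r-1)$-st finite difference of the mass function of $\mathrm{Bin}(d-s,q)$. The arguments lie in $[x_0-s-1,x_0+r]$.

If $q\notin[1/8,7/8]$, these masses are exponentially small. Otherwise, Fourier inversion bounds the difference by
$$\frac1{2\pi}\int_{-\pi}^\pi|\omega|^{r-1}\,|1-q+qe^{\mathrm i\omega}|^{d-s}\,\mathrm d\omega=O(d^{-r/2}).$$
Since $\mathrm{Var}Z'\le s$, (5) follows.

### A. Proof of Theorem 3-a)

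Let $P_1$ be the joint law of a defective's column and the outcome vector. Let $P_0$ be the product of its marginals, which is the corresponding law for a non-defective. By (5) with $s=1$,
$$\mathrm{KL}(P_1\|P_0)=O(Td^{-r}).$$

Let $p_i(y)$ be the probability that item $i$ is declared defective, given outcomes $y$ and an independent column. Given $\mathcal D$ and $y$, the columns of the non-defectives are independent. So if $\sum_ip_i(y)>2d$, the decoder succeeds with conditional probability at most $e^{-d}$.

Modify the decoder to declare nothing for such $y$. It still succeeds with probability at least $0.4$. For a uniformly chosen item, the modified rule accepts with probability at least $0.4$ under $P_1$, and at most $2d/n$ under $P_0$. Data processing gives
$$\mathrm{KL}(P_1\|P_0)\ge0.4\log\frac n{2d}-\log2.$$
Hence $T=\Omega(d^r\log n)$.

### B. Proof of Theorem 3-b)

We use the average-correlation argument of [18]. Fix a query $(q,\varphi)$, and let $\mu=\mathbb Ef_r(Z)$. Let $P_0$ be the law of a Bernoulli($q$) pool with an independent $\mathrm{Bern}(\mu)$ outcome. Write $p_0$ and $p_{\mathcal D}$ for the means of $\varphi$ under $P_0$ and under the true law. Let $\mathcal L_{\mathcal D}$ be the likelihood ratio of the true law to $P_0$.

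If $p_0$ is not a valid answer for $\mathcal D$, then
$$\mathrm{Var}_{P_0}\varphi\le p_0(1-p_0)\le p_{\mathcal D}(1-p_{\mathcal D})+|p_{\mathcal D}-p_0|<2T(p_{\mathcal D}-p_0)^2.$$
Let $\mathcal A$ consist of those $\mathcal D$ for which $p_0$ is invalid and $p_{\mathcal D}-p_0$ has a given sign. If $\mathcal A$ is non-empty, Cauchy–Schwarz gives
$$\frac1{2T}\le\mathbb E_{\mathcal D,\mathcal D'\in\mathcal A}\langle\mathcal L_{\mathcal D}-1,\mathcal L_{\mathcal D'}-1\rangle_{P_0}.\tag{6}$$

The inner product equals $\mathrm{Var}\,\mathbb E[f_r(Z)\mid Z']/(\mu(1-\mu))$, where $Z'$ is the count in $\mathcal D\cap\mathcal D'$. It is always at most $1$. Since $T=o(d^r)$, by (5) there is $s\to\infty$ such that it is at most $1/(4T)$ whenever $|\mathcal D\cap\mathcal D'|\le s$.

Two uniform $d$-sets share more than $s$ items with probability at most $(d^2/n)^s$. So (6) implies
$$\Pr(\mathcal A)^2\le4T(d^2/n)^s,$$
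which is negligible for $\theta<1/2$.

Answer $p_0$ whenever it is valid. By a union bound, except with negligible probability the decoder's run coincides with the run in which every answer is $p_0$. That run is independent of $\mathcal D$. ∎

## Appendix A: Proof of Proposition 1

Let $\Pi$ be a unit-rate Poisson process on $\mathcal D\times[0,\lambda]$. Put a defective in the pool if its line contains a point. The count is $Z\sim\mathrm{Bin}(d,q)$, and $Y\sim W_Z$.

For a region $E$, define $\Phi(E)=I(\Pi_E;Y\mid\Pi_{E^c})$. This depends only on the multiset of lengths that $E$ occupies on the $d$ lines. For disjoint $E$ and $E'$, the chain rule and independence give
$$\Phi(E\cup E')-\Phi(E)=I\big(\Pi_{E'};\,Y,\Pi_{(E\cup E')^c}\big).\tag{7}$$
This increment is non-negative and does not increase as $E$ grows. Thus $\Phi$ is monotone and submodular.

Take disjoint $k$-subsets $\Gamma_1,\dots,\Gamma_L$ of $\mathcal D$, and set
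$$E_\ell=\bigcup_{\ell'\le\ell}\Gamma_{\ell'}\times[0,a_{\ell'}],\qquad O_\ell=\Pi_{E_\ell^c}.$$
For $i\in\Gamma_\ell$, let $F_i$ indicate a point in $\{i\}\times[0,a_\ell]$. Define
$$r_\ell=\frac{\Pr(F_i=1\mid Y,O_\ell)}{\alpha_\ell},\qquad\iota_\ell=I(F_i;Y,O_\ell),\qquad\gamma_\ell=\alpha_\ell\,\mathbb E\psi(r_\ell-1).$$

**Step 1: $\mathbb EG(B_\ell)\ge\gamma_\ell$.** Realize a scoring test by $\Pi$ as follows. A defective of level $\ell'$ belongs to $F$ if it has a point in $[0,a_{\ell'}]$, and to $B$ if it has a point in $(a_{\ell'},\lambda]$.

Let $E$ be the union of the intervals $[0,a_{\ell'}]$ over the defectives in blocks $j,j+1,\dots$. Each block has at most $k$ defectives, so the sets $\Gamma_{\ell'}$ can be chosen with $E\subseteq E_\ell$ and $i\in\Gamma_\ell$.

The law of $(F_i,Y)$ given $\Pi_{E^c}$ depends only on $B\cap\mathcal D$ and on the count $K$ from earlier blocks. Hence $\Pr(F_i=1\mid Y,\Pi_{E^c})$ equals $\alpha_\ell(1+g(V))$ if $i\notin B$, and $\alpha_\ell$ otherwise. Since $\Pi_{E^c}$ determines $O_\ell$, Jensen's inequality gives the claim.

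**Step 2: the chain rule.** The region $E_L$ contains at least $kL/2\ge d/3$ whole lines. By submodularity, $\Phi$ is concave in the number of whole lines. Hence $\Phi(E_L)\ge I_q/3\ge C/24$.

The difference $E_{\ell+1}\setminus E_\ell$ is a union of $2k$ intervals of length at most $a_\ell$, on lines that $E_\ell$ does not meet. Adding one of them to $E_\ell$ increases $\Phi$ by no more than adding it to $E_\ell\setminus(\{i\}\times[0,a_\ell])$ does. By symmetry, monotonicity and (7), the latter increase is at most $\iota_\ell$. Submodularity now gives $\Phi(E_{\ell+1})-\Phi(E_\ell)\le2k\iota_\ell$. Therefore
$$C/24\le\Phi(E_1)+2k\sum_\ell\iota_\ell.\tag{8}$$

**Step 3: truncation.** Fix $\Lambda\ge1$. For $r\le\Lambda$,
$$\mathrm{KL}\big(\mathrm{Bern}(\alpha r)\,\|\,\mathrm{Bern}(\alpha)\big)\le2\alpha(r-1)^2\le4\Lambda\alpha\psi(r-1).$$
For $r>\Lambda$, the same divergence is at most $\alpha r\log r$. Thus
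$$\iota_\ell\le4\Lambda\gamma_\ell+t_\ell,\qquad t_\ell:=\alpha_\ell\,\mathbb E[r_\ell\log r_\ell;\ r_\ell>\Lambda].$$
Appendix B proves the following two estimates.

**Lemma 1.** $\Phi(E_1)=o(C)$.

**Lemma 2.** For a sufficiently large absolute constant $\Lambda$, we have $k\sum_\ell t_\ell\le C/100$.

Substituting them into (8) gives $k\sum_\ell\gamma_\ell\ge C/(400\Lambda)$. Together with Step 1, this proves the proposition. ∎

## Appendix B: Proofs of Lemmas 1 and 2

Since $C\ge n^{-A}$, negligible terms are $o(C)$. Put $\Delta(z)=\rho(W_z,P_Y)^2$, so that $\mathbb E\Delta(Z)\le I_q\le C$.

For a level $\ell$, let $\Gamma$ be the union of those $\Gamma_{\ell'}$ with $\ell'\le\ell$ and $a_{\ell'}=a_\ell$. Write $|\Gamma|=\nu_\ell k$ and $\mu_\ell=\alpha_\ell\nu_\ell k$. Let $J_\ell$ count the items of $\Gamma$ with a point in $[0,a_\ell]$. It has mean $\mu_\ell$ and is independent of $O_\ell$.

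Given $Z=z$, the defectives in the pool form a uniform $z$-set. Each of them that lies in $\Gamma$ contributes to $J_\ell$ independently with probability $\alpha_\ell/q$. Writing $u=z/(qd)\le z$, we obtain
$$\mathbb E[J_\ell\mid Z=z]=\mu_\ell u,\qquad\Pr(J_\ell\ge s\mid Z=z)\le(e\mu_\ell u/s)^s.\tag{9}$$

### 1. Proof of Lemma 1

We have $\Phi(E_1)=\mathbb E\,\mathrm{KL}(W_Z\|P_{Y|O_1})$. The log-likelihood ratio in this divergence is at most $-\log P(Z\mid O_1)$, so it exceeds $s$ with probability at most $(d+1)e^{-s}$. Values above $\log^2n$ therefore contribute negligibly.

For the remaining values, use $t\log t-t+1\lesssim(\sqrt t-1)^2(1+\log_+t)$. This gives
$$\Phi(E_1)\lesssim\log^2n\cdot\mathbb E\rho(W_Z,P_{Y|O_1})^2+n^{-\omega(1)}.$$

Resample $\Pi_{E_1}$ to obtain $Z'$ and $J_1'$. Then $Z=Z'$ unless $J_1+J_1'\ge1$. By convexity, the triangle inequality, (9) and $\mu_1\le\eta$,
$$\mathbb E\rho(W_Z,P_{Y|O_1})^2\le\mathbb E\rho(W_Z,W_{Z'})^2\le4\,\mathbb E[\Delta(Z)(J_1+J_1')]\le4\eta\,\mathbb E\Big[\Delta(Z)\Big(1+\frac Z{qd}\Big)\Big].$$
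We have $Z\le qd\log^2n$ except with negligible probability. Hence $\Phi(E_1)\lesssim\eta C\log^4n+n^{-\omega(1)}=o(C)$. ∎

### 2. Proof of Lemma 2

**A bound at one level.** Take $\Lambda\ge48$ and drop the subscript $\ell$. Call an item of $\Gamma$ *free* if it has no point in $(a,\lambda]$. Except with negligible probability, at least a third of $\Gamma$ is free. The exception contributes negligibly to $t$, because $r\le1/\alpha$.

Given $(Y,O)$, the posterior ratio $r$ has a common value $r_*$ for free items, and equals $1$ for the others. Fix $O$ with at least a third of $\Gamma$ free, and an outcome $y$ with $r_*>\Lambda$. Put $\varphi=W_Z(y)$ and $\bar\varphi=\mathbb E[\varphi\mid O]$. Then
$$\mathbb E[J\varphi\mid O]\ge\bar\varphi\mu r_*/3.$$

The events $\{J\le\mu r_*/12\}$ and $\{\varphi\le4\bar\varphi\}$ each contribute at most $\bar\varphi\mu r_*/12$ to the left side. Outside both events, $\varphi\le4(\sqrt\varphi-\sqrt{\bar\varphi})^2$ and $r_*<12J/\mu$. Define
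$$Q_\mu(s)=s\log(12s/\mu)\,\mathbf 1\{s>\Lambda\mu/12\}.$$
It follows that
$$\bar\varphi\,\mu\,r_*\log r_*\le24\,\mathbb E\big[Q_\mu(J)(\sqrt\varphi-\sqrt{\bar\varphi})^2\mid O\big].$$

Sum over $y$ and average over $O$. Use $\rho(W_Z,P_{Y|O})^2\le2\Delta(Z)+2\,\mathbb E[\Delta(Z)\mid O]$ and the independence of $J$ and $O$. This gives
$$\nu kt\le48\,\mathbb E[Q_\mu(J)(\Delta(Z)+C)]+n^{-\omega(1)}.$$
Consequently,
$$k\sum_\ell t_\ell\le48\,\mathbb E[\Xi(Z)(\Delta(Z)+C)]+n^{-\omega(1)},\tag{10}$$
where $\Xi(z)=\sum_\ell\nu_\ell^{-1}\,\mathbb E[Q_{\mu_\ell}(J_\ell)\mid Z=z]$.

**Summing over levels.** For any $x>0$, the levels with $\mu_\ell\in[x,2x)$ have total weight $\sum\nu_\ell^{-1}\le3$. Indeed, while $a_\ell<\lambda$ we have $\nu_\ell=1$, and $\mu_\ell$ grows by a factor of at least $3/2$ per level. Afterwards $\mu_\ell=\nu_\ell kq$ with $\nu_\ell=1,2,\dots$. So sums over levels can be bounded by dyadic sums over $\mu$.

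Suppose that $u\le\sqrt\Lambda$. For $x=s/\mu_\ell>\Lambda/12$ and large $\Lambda$, (9) gives
$$\Pr(J_\ell=s\mid Z=z)\le2^{1-s}e\sqrt\Lambda/x.$$
Summing over $s$ and dyadically over $x$ yields $\Xi(z)\lesssim\Lambda^{-1/2}\log\Lambda$.

Suppose that $u>\sqrt\Lambda$. Since $J_\ell\le z$, only levels with $\mu_\ell<z$ contribute. By (9), the conditional expectation at such a level is at most $\mu_\ell z\log(12z/\mu_\ell)$. So $\Xi(z)\lesssim z^2$. In this range we also have $z>\sqrt\Lambda$ and $\Pr(Z=z)\le(e/u)^z\le e^{-z}$.

**Bounding $\Delta(z)$ when $u>\sqrt\Lambda$.** The points $x$ and $x+1$ are both modes of $\mathrm{Bin}(d,\frac{x+1}{d+1})$, whose variance is at most $x+1$. By Chebyshev's inequality, each has mass $\gtrsim(x+1)^{-1/2}$. This law has information at most $C$, so
$$\rho(W_x,W_{x+1})^2\lesssim\sqrt{x+1}\,C.$$
Since $\Pr(Z\le2qd)\ge1/2$, some $z_0\le2qd$ has $\Delta(z_0)\le2C$. The triangle inequality along $z_0,\dots,z$ gives $\Delta(z)\lesssim z^3C$.

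The right side of (10) is therefore
$$\lesssim C\Big(\Lambda^{-1/2}\log\Lambda+\sum_{z>\sqrt\Lambda}z^5e^{-z}\Big)+o(C).$$
Taking $\Lambda$ large proves the lemma. ∎

## Appendix C: Proof of Proposition 2

Write $o(p)=p/(1-p)$ for the odds of $p$.

**Lemma 3.** Let $Z$ be a sum of $d$ independent Bernoulli variables with average parameter $\bar p$. Suppose that at least $\gamma d$ of them have parameter $\alpha\in(0,1)$. Put $\omega=o(\alpha)/o(\bar p)$. Then for all $z$,
$$\Pr(Z=z)\lesssim\sqrt{\max\{\omega,1/\omega\}/\gamma}\ \Pr(\mathrm{Bin}(d,\bar p)=z).$$

*Proof.* For $z\in\{0,d\}$, this follows from the AM–GM inequality. Otherwise, tilt both laws by $t^Z$, where $t=o(z/d)/o(\bar p)$. By AM–GM, $\mathbb Et^Z\le(1-\bar p+\bar pt)^d$. So the ratio of the original masses at $z$ is at most the ratio of the tilted masses.

The binomial tilts to $\mathrm{Bin}(d,z/d)$. In the other law the variables remain independent, and at least $\gamma d$ of them have odds $\omega\,o(z/d)$. Each of these has variance at least $\min\{\omega,1/\omega\}\frac zd(1-\frac zd)$. Apply both parts of Fact 2. ∎

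Let $B$ be a typical base of profile $b$. At least $k/5$ defectives of block $1$ enter the pool with probability $\alpha_b$. Apply Lemma 3 with $\gamma=k/(5d)$. We have
$$\gamma\alpha_b\le\bar p\le2q\log^2n,\qquad1-\bar p\ge\gamma/2,$$
so $\max\{\omega,1/\omega\}=\tilde O(q/\alpha_b)$. By Fact 1, $I_B=\tilde O(\sqrt{q/\alpha_b})\,C$. Hence
$$M_bI_B=\tilde O(d^{-1/10})\,NC.\tag{11}$$

There are at least $k/5$ defectives of block $j$ outside $B$. Their indicators are exchangeable, mutually independent, and independent of $K$. The sum of their mutual informations with $V$ is therefore at most $I_B$. For $i\notin B$, this gives
$$\frac{5I_B}k\ge I(F_i;V)\ge\alpha\,\mathbb E[(1+g)\log(1+g)-g]\ge\frac38G(B).$$
So $M_bG(B)=\tilde O(d^{-1/10})\,NC/k$ for every typical base.

Both $G(B)$ and $I_B$ are at most $1$, so discarding atypical bases changes the means of the two sums negligibly. By Proposition 1, the first sum has mean at least $cNC/k$. The second has mean at most $2LNC$, because $\mathbb EI_B=I(Z;Y\mid B)\le I_q$.

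The bases are independent. By (11) and the bound just proved, each retained summand is at most a $\tilde O(d^{-1/10})$ fraction of the corresponding bound on the mean. Chernoff bounds complete the proof. ∎

## Appendix D: Proof of Proposition 3

Write $\delta=\delta_\ell$ and $\zeta=d^{-1/10}=\delta\sqrt{m_\ell}$. Let $s$ be the number of defectives of block $j$ outside $B$. Let $J\sim\mathrm{Bin}(s,\alpha)$ count those that lie in $F$. Its mean is $m=s\alpha=(1+\tilde O(d^{-1/2}))m_\ell$. By exchangeability,
$$g(V)=\mathbb E[(J-m)/m\mid V].$$

The likelihood ratio of these $s$ indicators in group $j$, relative to group $0$, is
$$\mathcal L=(1+\delta)^J\Big(1-\frac{\delta\alpha}{1-\alpha}\Big)^{s-J}.$$
The other items of block $j$ do not affect $V$. So the laws $p_j$ and $p_0$ of $V$ in the two groups satisfy
$$u(v):=\frac{p_j(v)}{p_0(v)}-1=\mathbb E[\mathcal L-1\mid V=v].$$
Put $\tilde g=(1-\alpha)u/(\delta m_\ell)$. We bound $\tilde g-g$ and $\hat g-\tilde g$ separately.

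**Bias.** We have $\tilde g-g=\mathbb E[\xi\mid V]$, where
$$\xi=\frac{(1-\alpha)(\mathcal L-1)}{\delta m_\ell}-\frac{J-m}m,\qquad\mathbb E\xi=0.$$
Since $1/m=\tilde O(1)$, Bernstein's inequality gives $|J-m|=\tilde O(\sqrt m)$ except on an event of negligible probability. Outside that event,
$$\mathcal L-1=\frac{\delta(J-m)}{1-\alpha}+\tilde O(\zeta^2)=\tilde O(\zeta),\qquad|\xi|=\tilde O(\zeta/\sqrt m).$$
Moreover, $\mathbb E\mathcal L^4=(1+O(\delta^2\alpha))^s=O(1)$. By Cauchy–Schwarz, the exceptional event contributes negligibly to the second moments of $\mathcal L$ and $\xi$.

Apply Pinsker's inequality to the bounded part of $\xi$, comparing $P_{J|V}$ with $P_J$. Since $I(J;V)=I(J;Y\mid K)\le I_B$,
$$\alpha\,\mathbb E(\tilde g-g)^2=\tilde O(\alpha\zeta^2/m)\,I_B+n^{-\omega(1)}=\tilde O(d^{-1/5}I_B/k)+n^{-\omega(1)}.$$

**Sampling error.** Always $u\ge-1$. Signatures with $u>1$ contribute negligibly to $\mathbb E(\hat u-u)^2$, because Jensen's inequality gives
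$$\mathbb E[u^2;\ u>1]\le4\,\mathbb E(\mathcal L-3/2)_+^2=n^{-\omega(1)}.$$

The count $K$ is a sum of independent indicators with variance at most $d\alpha_b$, and $d\alpha_b\ge\eta$. So, except with negligible probability, $V$ lies in a fixed set of $\tilde O(\sqrt{d\alpha_b})$ signatures. Consider such a signature $v$ with $|u(v)|\le1$.

- If $p_0(v)<\log^3n/M_b'$, then $p_0(v)(\hat u(v)-u(v))^2\le4\log^3n/M_b'$.
- Otherwise, except with negligible probability, $N_0(v)$ and $N_j(v)$ are within $\sqrt{M_b'p_0(v)}\log n$ of their means, by Bernstein's inequality. Clipping does not increase the error, so $p_0(v)(\hat u(v)-u(v))^2\lesssim\log^2n/M_b'$.

Hence $\mathbb E(\hat u-u)^2=\tilde O(\sqrt{d\alpha_b}/M_b)$. Negligible terms are absorbed here and above, because $M_b\le n^{O(1)}$. Finally,
$$\alpha(\hat g-\tilde g)^2\le\frac{\alpha}{\zeta^2m_\ell}(\hat u-u)^2\le\frac{4d^{1/5}}k(\hat u-u)^2.$$
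Combining the two errors proves the proposition. ∎

## Appendix E: Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, we start from the Fano argument of [3], which does not use monotonicity:
$$(1-\varepsilon)\log\binom nd-\log2\le\sum_{t=1}^TI(Z_t;Y_t).$$
Pools of size $0$ or $n$ contribute nothing. For a pool of size $0<\chi<n$, put $p=\chi/n$. Then
$$\Pr(Z_t=z)=\Pr(\mathrm{Bin}(d,p)=z)\,\frac{\Pr(\mathrm{Bin}(n-d,p)=\chi-z)}{\Pr(\mathrm{Bin}(n,p)=\chi)}.$$
Since $d\le n/2$, Fact 2 bounds the last ratio by an absolute constant. By Fact 1, $I(Z_t;Y_t)\lesssim C$. Hence $T\gtrsim d\log(n/d)/C$, and $\log(n/d)\ge(1-\theta)\log n$. ∎
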